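# How Many Extra Votes Does Polynomial Time Cost a Leaderboard?

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard that rates models on $d$ attributes reports a Pareto frontier. Certifying that report from pairwise votes requires excluding exponentially many ways in which a dominated model could be undominated. Tractable relaxations remain valid but need more votes. We determine how many more. Under the Bradley–Terry model with arbitrary graphs of servable pairs, we find, for every fixed $d$, the least factor by which a polynomial-time algorithm must exceed the instance-wise information-theoretic bound. For the frontier membership of one model, the factor is exactly $d/2$. For the whole frontier it is $1$ up to three attributes and $3/2$ at four. In general it is the least almost-sure bound on the sum of the $d-2$ largest of $d$ coupled uniform variables, which is within $1/(2d-2)$ of $(d-1)/2$. The algorithms are unconditional. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the Unique Games Conjecture, for which a proof was recently announced. They persist at fixed confidence: at a 5% error level, 88% of each factor remains unavoidable.

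## 1 Introduction

A leaderboard claim is certified when the votes exclude every score configuration that would make it false. A change-of-measure argument bounds the number of votes this takes (Garivier and Kaufmann, 2016), and for top-$k$ sets the bound is attainable (Goldberger and Rudi, 2026). The known route to attaining it is to find the most plausible wrong answer. For a top-$k$ set, that search is a short list of convex problems.

Frontiers are different. A dominated model joins the frontier if it escapes each of its dominators on some attribute, and a different attribute may be used for each. Anonymous (2026), whose framework we adopt, lists $2^{K-1}$ convex pieces for a single entry among $K$ models with two attributes. That paper shows that relaxing the pieces can only delay certification, and it measures delays of at most about 5%. It leaves open how large the delay must be.

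*If certification has to run in polynomial time, how many additional votes are unavoidable?*

Table 1 gives the answer, as a multiple of the information-theoretic number of votes.

**Table 1:** The optimal overhead of polynomial time. The constant $\kappa$ is given in Definition 2.2.

| attributes | 2 | 3 | 4 | 5 | $d\ge4$ |
|---|---|---|---|---|---|
| whole frontier | 1 | 1 | 3/2 | in $[1.875,1.9]$ | $\kappa(d,d-2)$ |
| membership of one model | 1 | 3/2 | 2 | 5/2 | $d/2$ |

The obstruction comes from the comparison graph. With a separate Gaussian measurement of each model, Crepon et al. (2024) find the closest alternative exactly, in polynomial time for fixed $d$. Their method uses the fact that dominators can be moved independently, which fails once votes link them. For pairwise votes, Shan et al. (2026) obtain gap-based guarantees that are minimax up to logarithms. Elsewhere in bandit identification, a suspected computational gap was closed for combinatorial semi-bandits (Tzeng et al., 2023), and hardness is known for specially constructed reward classes (Brukhim et al., 2025). None of these works determines the overhead for pairwise votes.

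We draw on several results from approximation algorithms. Lovász (1975) and Aharoni et al. (1996) developed threshold rounding for covers of partite hypergraphs. Chekuri and Ene (2011) studied submodular cost allocation, and Mizutani (2025) proved the ratio $d/2$ for its monotone case. Kumar et al. (2011) and Guruswami et al. (2015) turned the corresponding integrality gaps into Unique Games hardness. Those results concern a given optimisation problem, whereas a sampling rule chooses which problem it will face.

Our contributions are:

1. **Frontier entry is a submodular allocation problem.** This holds for the exact likelihood on every graph. With two attributes, one submodular minimisation replaces the $2^{K-1}$ pieces (Lemma 3.1).

2. **The whole frontier has a smaller overhead than a single membership.** Evidence separating the frontier models from one another removes two of the $d$ choices for each dominator. This yields algorithms attaining every entry of Table 1 within any fixed $\varepsilon$ (Theorem 3.3).

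3. **No sampling rule or test does better.** The vote counts of a better algorithm would solve an NP-hard covering problem. This holds even if the algorithm only has to verify correctly published scores (Theorem 4.1).

## 2 Problem Formulation

**Models and votes.** Fix $d\ge2$ and $R\ge1$. There are $K\ge2$ models with scores $\theta\in\mathbb R^{K\times d}$. For each attribute $a$, the input specifies a connected graph $G_a$ of servable pairs. Let $\mathcal E$ contain one triple $e=(a,i,j)$ for each edge $\{i,j\}$ of each $G_a$. Votes are independent, and model $i$ wins a vote on $e$ with probability
$$p_e(\theta)=\sigma(\theta_{ia}-\theta_{ja}),\qquad \sigma(x)=(1+e^{-x})^{-1}.$$
Write $\Theta_R=[-R/2,R/2]^{K\times d}$.

**Claims.** Model $j$ *dominates* $i$ if $\theta_{ja}>\theta_{ia}$ for every $a$. The frontier $F(\theta)$ is the set of undominated models. The *frontier claim* has $\mathrm{ans}(\theta)=F(\theta)$. The *membership claim* for a designated model $m$ has $\mathrm{ans}(\theta)=\mathbf 1\{m\in F(\theta)\}$.

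An algorithm chooses votes adaptively, stops at a time $\tau$, and returns an answer. It is *$\delta$-correct* if, for every $\theta\in\mathbb R^{K\times d}$, it stops with a wrong answer with probability at most $\delta$. Throughout, $\delta<1/2$ and $L=\ln(1/\delta)$.

**Prices and sample complexity.** Let $\mathrm{Alt}(\theta)$ be the set of scores with a different answer. A *witness* is a point of its closure. Under a probability vector $w$ on $\mathcal E$, the *cost* of $\lambda$ is $\sum_ew_e\,\mathrm{kl}(p_e(\theta),p_e(\lambda))$. The *price* of a set is the least cost of its points.

Let $\Phi(w;\theta)$ be the price of the witness set, and put $\Gamma(\theta)=\max_w\Phi(w;\theta)$ and $T^\star=1/\Gamma$. Every $\delta$-correct algorithm satisfies (Garivier and Kaufmann, 2016)
$$\mathbb E_\theta\tau\ge T^\star(\theta)\,\mathrm{kl}(1-\delta,\delta). \tag{1}$$

**Definition 2.1 (Overhead).** *A possibly randomised algorithm is* efficient *if its computation through vote $t$ takes time polynomial in $K$, $t$ and $L$. It has* overhead *$\rho$ if it is $\delta$-correct and there is a constant $C$ such that, for all graphs, all $\delta$ and all $\theta\in\Theta_R$,*
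$$\mathbb E_\theta\tau\le\rho\,T^\star(\theta)\,L+(K+T^\star(\theta))^C .$$

By (1), every overhead is at least $1$. The remainder must be restricted, since otherwise an algorithm could cast idle votes while running an exponential search.

**Definition 2.2 (The constant).** *For $1\le r\le d$, let $\kappa(d,r)$ be the least $c$ for which there are random variables $U_1,\dots,U_d$, each uniform on $[0,1]$ and arbitrarily dependent, whose $r$ largest values sum to at most $c$ almost surely. Put*
$$r^\star=d\ \text{ for membership},\qquad r^\star=\max\{d-2,1\}\ \text{ for the frontier},\qquad \kappa^\star=\kappa(d,r^\star).$$

The least $c$ exists by weak compactness. Clearly $\kappa(d,r)\ge\kappa(d,1)=1$.

**Proposition 2.3 (Values).** *We have $\kappa(d,d)=d/2$ and $\kappa(4,2)=3/2$. For $d\ge4$,*
$$\frac{d-1}2-\frac1{2(d-1)}\le\kappa(d,d-2)\le\frac d2-\frac{\lceil d/2\rceil}d .$$

Such bounds go back to Lovász (1975) and Aharoni et al. (1996). Appendix A gives a direct proof.

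## 3 Certification in Polynomial Time

**Exits and entries.** Define
$$X_{ij}=\{\lambda:\lambda_{ja}\ge\lambda_{ia}\ \forall a\},\qquad \mathrm{En}(m,D)=\{\lambda:\forall j\in D\ \exists a,\ \lambda_{ja}\le\lambda_{ma}\}.$$
Let $F=F(\theta)$. For the frontier claim, the witness set is the union of the *exits* $X_{ij}$ over distinct $i,j\in F$ and the *entries* $\mathrm{En}(m,F)$ over $m\notin F$. This follows because every dominated model is dominated by an undominated one (compare Crepon et al., 2024, Lemma 1).

For membership, the witness set is $\bigcup_{j\ne m}X_{mj}$ if $m\in F$. Otherwise it is $\mathrm{En}(m,[K]\setminus\{m\})$.

**Pricing an entry.** Fix $\theta\in\Theta_R$, $w$ and $m$. By shift invariance, an alternative on attribute $a$ can be written $\theta_{\cdot a}-z$ with $z_m=0$. Let $E_a(z)$ be its contribution to the cost. Say that $z$ *clears* $j$ if $z_j\ge g_j:=\theta_{ja}-\theta_{ma}$, and set
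$$f_a(S)=\min\{E_a(z):z_m=0,\ z\text{ clears every }j\in S\}.$$
The price of $\mathrm{En}(m,D)$ is then
$$\min\Big\{\sum_af_a(S_a):\ S_1\cup\dots\cup S_d\supseteq D\Big\}. \tag{2}$$

**Lemma 3.1 (Submodularity).** *Each $f_a$ is nondecreasing and submodular, with $f_a(\emptyset)=0$.*

For $d=2$, (2) minimises the submodular function $f_1(S)+f_2(D\setminus S)$. For larger $d$, rounding a convex relaxation loses a factor $\kappa(d,r)$ when each model has at most $r$ attributes to choose from.

**Why the frontier saves two attributes.** Call a model *heavy* on an attribute if clearing it there costs a noticeable fraction of the total price. The heavy choices of an optimal solution can be recovered from a bounded number of examples, so they can be guessed.

An entry matters only when no exit is cheaper. In that case, all frontier models with at most one heavy attribute can be cleared together at negligible cost. Each remaining model has at most $d-2$ choices left. Appendix B makes this precise and proves the following.

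**Proposition 3.2 (Witness oracle).** *Fix $\varepsilon>0$. Given $\theta\in\Theta_R$, $w$ and $\xi>0$, one can find in time $\mathrm{poly}(K,1/\xi)$ a witness $\lambda$ with $\theta-\lambda\in[0,R]^{K\times d}$ and cost at most $(\kappa^\star+\varepsilon)\Phi(w;\theta)+\xi$.*

The oracle also audits an existing archive. For counts $N$ totalling $t$ and a maximum likelihood fit $\hat\theta\in\Theta_R$, the exact likelihood-ratio statistic equals $t\,\Phi(N/t;\hat\theta)$ (Anonymous, 2026, Lemma F.8).

**Collecting the votes.** Put $\rho=\kappa^\star+\varepsilon$. We run exponential weights against the oracle, as in Degenne et al. (2019). This gives a routine $\mathrm{DESIGN}(\vartheta,\xi)$ that returns an allocation $w$ and a number $v$ with
$$\Gamma(\vartheta)/\rho-\xi\le v\le\Phi(w;\vartheta). \tag{3}$$
Algorithm 1 uses it in an explore-then-verify scheme in the manner of Karnin (2016). The constant $\alpha_0>0$ is small and depends only on $d,R,\varepsilon$.

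**Algorithm 1** Frontier certification

For phases $s=1,2,\dots$, set $\alpha_s=2^{-s}\alpha_0/|\mathcal E|$ and $n_s=\lceil\alpha_s^{-3}\rceil$.

1. Cast $n_s$ fresh votes on every $e$. By linear programming, find $\vartheta\in\Theta_R$ with every $p_e(\vartheta)$ within $2\alpha_s$ of the observed frequency. If none exists, go to the next phase.
2. Compute $(w,v)=\mathrm{DESIGN}(\vartheta,\alpha_s)$. If $v<\sqrt{\alpha_s}$, go to the next phase.
3. Set $t_s=(1+\varepsilon)(L+s)/v$ and cast $\lceil t_sw_e\rceil+n_s$ fresh votes on every $e$. If every new frequency is within $4\alpha_s$ of $p_e(\vartheta)$, return $\mathrm{ans}(\vartheta)$.

**Theorem 3.3 (Upper bound).** *For either claim and every fixed $\rho'>\kappa^\star$, Algorithm 1 with sufficiently small $\varepsilon$ is efficient and has overhead $\rho'$.*

The proof is in Appendix C.

## 4 The Overhead Cannot Be Reduced

Hardness of (2) alone would not limit an algorithm. The algorithm could choose allocations whose prices are easy to compute, or use a test that computes no price. The next theorem covers both possibilities. It uses the Unique Games Conjecture, which is the main theorem of a recent preprint (OpenAI, 2026).

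**Theorem 4.1 (Lower bound).** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider either claim, with $\kappa^\star>1$.*

*(a) No efficient algorithm has overhead below $\kappa^\star$.*

*(b) Fix $\delta$ and $\rho<\kappa^\star\,\mathrm{kl}(1-\delta,\delta)/L$. Give algorithms a published score matrix as an extra input, and require $\delta$-correctness whether or not it is true. There is a $\delta$-correct algorithm $\mathcal B$ such that every efficient $\delta$-correct algorithm uses more than $\rho$ times the expected votes of $\mathcal B$ on some instance in $\Theta_1$ whose published scores are true.*

Theorems 3.3 and 4.1(a), together with (1), establish Table 1. At $\delta=0.05$, the threshold in (b) exceeds $0.88\,\kappa^\star$.

The proof, in Appendix D, represents each vertex of a hypergraph by a path of servable pairs. The designated model enters the frontier only if the paths of a vertex cover collapse. Any correct algorithm must therefore place enough evidence on every cover. We vary the path lengths, record where the algorithm spends its votes, and recover the size of the smallest cover.

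**Remark 4.2 (Scope).** The hard instances restrict the servable pairs. When every pair is servable, Theorem 3.3 still applies but may not be tight. We have no closed form for $\kappa(d,d-2)$ when $d\ge5$. The frontier oracle for $d\ge3$ has a running-time exponent of order $\varepsilon^{-3}$, so it establishes the threshold without being a practical method.

## A The Constants

*Proof of Proposition 2.3.*

**Upper bounds.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $W(u)=(1+\langle u,\omega\rangle)/2$ is uniform on $[0,1]$ for every unit vector $u$. Taking $d$ unit vectors that sum to zero gives $\kappa(d,d)\le d/2$.

For $d\ge4$, put $q=\lceil d/2\rceil$. Since $d-q\ge2$ and $0\le q(q-2)\le(d-q)^2$, there are unit vectors with
$$q(q-2)u_0+(d-q)(u_1+\dots+u_{d-q})=0.$$
Take $q$ coordinates equal to $\frac qdW(u_0)$, and take the others equal to $\frac qd+\frac{d-q}dW(u_i)$ for $1\le i\le d-q$. After a uniformly random permutation, each coordinate is uniform on $[0,1]$. The sum of the $d-2$ largest does not depend on $\omega$, so it equals its mean $d/2-q/d$.

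**Lower bounds.** Taking expectations gives $\kappa(d,d)\ge d/2$. If the two largest of four uniforms sum to at most $c$, then at most one exceeds $c/2$. Hence $4(1-c/2)\le1$, which gives $\kappa(4,2)\ge3/2$.

For $r<d$, take an optimal coupling and put $s=\kappa(d,r)/r\le1$ and $\beta=r/d$. We claim that, almost surely,
$$\sum_a(U_a-s)_+^\beta\le\beta^{1+\beta}\sum_a(s-U_a)_+^\beta. \tag{4}$$
Suppose some $U_a>s$, since otherwise there is nothing to prove. Then the $r$th largest value is below $s$. Rescale the deviations $U_a-s$ so that this one equals $-1$, and let $P$ be the sum of the positive deviations.

Among the $r$ largest values, the negative deviations have size at most $1$ each and total size at least $P$. So at most $r-P$ deviations are positive, and the sum on the right of (4) is at least $P+d-r$. By concavity and the weighted AM–GM inequality, the left side is at most
$$(r-P)^{1-\beta}P^\beta\le\beta^\beta\big[(1-\beta)(r-P)+P\big]=\beta^{1+\beta}(P+d-r).$$
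This proves (4). Taking expectations gives $1-s\le\beta s$, so $\kappa(d,r)\ge dr/(d+r)$. Set $r=d-2$. ∎

## B Pricing the Witnesses

Fix $\theta\in\Theta_R$, $w$, $m$ and $0<\varepsilon\le1/(4d)$, and put $c=\sigma'(2R)$. On a fixed attribute we drop the index $a$ and write
$$E(z)=\sum_{e=(a,i,j)}w_e\varphi_e(z_i-z_j),\qquad \|z\|_w^2=\sum_{e=(a,i,j)}w_e(z_i-z_j)^2.$$
Here $\varphi_e(0)=\varphi_e'(0)=0$ and $\varphi_e''(x)=\sigma'(\theta_{ia}-\theta_{ja}-x)$. Thus $0<\varphi_e''\le1/4$ everywhere, and $\varphi_e''\ge c$ on $[-R,R]$.

### B.1 Proof of Lemma 3.1

The argument is an instance of lattice submodularity (Topkis, 1978). We allow $S$ to be any finite set of constraints of the form $z_j\ge b$ with $j\ne m$ and $b\le R$.

Clipping $z$ to $[0,R]^K$ preserves these constraints and moves each difference $z_i-z_j$ towards zero. So $f(S)$ has a minimiser in that box, and we always take minimisers there.

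Convexity of $\varphi_e$ gives
$$E(z\vee z')+E(z\wedge z')\le E(z)+E(z').$$
Indeed, the two new differences on each edge lie between the two old ones and have the same sum. If $z$ satisfies $S$ and $z'$ satisfies $S'$, then $z\vee z'$ satisfies $S\cup S'$ and $z\wedge z'$ satisfies $S\cap S'$. This proves submodularity. Monotonicity and $f(\emptyset)=0$ are immediate. ∎

In particular, $f$ is subadditive and $\Phi\le R^2/8$. Each value of $f$ is a smooth convex minimisation over a box. The value and a feasible near-minimiser can therefore be computed to accuracy $\xi$ in time $\mathrm{poly}(K,1/\xi)$.

### B.2 Three lemmas

**Lemma B.1 (Rounding with lists).** *Let sets $P_1,\dots,P_d$ be given, and let each $j\in D$ have a list $A_j$ of at most $r$ attributes. Suppose $D$ has a partition $(S_a)$ with $a\in A_j$ whenever $j\in S_a$. Without knowing it, one can find in time $\mathrm{poly}(K,1/\xi)$ sets $(S'_a)$ covering $D$ with*
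$$\sum_af_a(S'_a\cup P_a)\le\kappa(d,r)\sum_af_a(S_a\cup P_a)+\xi.$$

*Proof.* Write $\kappa=\kappa(d,r)$. Let each $x_{j\cdot}$ range over probability vectors supported on $A_j$, and define
$$\Psi(x)=\sum_a\int_0^1f_a\big(\{j:x_{ja}\ge t\}\cup P_a\big)\,dt.$$
This is a sum of Lovász extensions of submodular functions. It is convex, and its subgradients are differences of values of the $f_a$ (Lovász, 1983). The projected subgradient method minimises it to inverse-polynomial accuracy in polynomial time, and tolerates inverse-polynomial errors in those values. The indicator of $(S_a)$ is feasible, so the minimum is at most $\sum_af_a(S_a\cup P_a)$.

Take the coupling of Definition 2.2 and set $S'_a=\{j:x_{ja}\ge U_a/\kappa\}$. If some $j$ were uncovered, then $1=\sum_{a\in A_j}x_{ja}<\sum_{a\in A_j}U_a/\kappa\le1$, a contradiction. Since $U_a/\kappa$ is uniform on $[0,1/\kappa]\subseteq[0,1]$, the expected cost is at most $\kappa\Psi(x)$.

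There are at most $(K+1)^d$ tuples of level sets of $x$. Enumerate them and return the cheapest that covers $D$. ∎

Given a scale $\Lambda>0$, use computed values to label each $j\ne m$ *heavy* or *light* on each attribute, so that
$$\text{heavy}\Rightarrow f_a(\{j\})\ge\varepsilon\Lambda,\qquad \text{light}\Rightarrow f_a(\{j\})\le2\varepsilon\Lambda.$$
Let $j^-$ denote the weakened constraint $z_j\ge g_j/(1+\varepsilon)$. For a set $T$ of models, compute each marginal $f_a(T\cup\{j^-\})-f_a(T)$ to accuracy $\xi$. Let $\mathrm{cl}_a(T)$ consist of the $j$ whose computed marginal is at most $\xi$. It contains every $j$ with zero marginal, and only $j$ with marginal at most $2\xi$.

The next argument is in the spirit of core-set constructions (Bădoiu and Clarkson, 2003).

**Lemma B.2 (Heavy choices can be guessed).** *If $f(S)\le\Lambda$, there is $T\subseteq S$ with $|T|\le1/(c\varepsilon^3)$ such that $\mathrm{cl}(T)$ contains every heavy member of $S$ and*
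$$f(S\cup\mathrm{cl}(T))\le(1+\varepsilon/c)\,(f(S)+2K\xi).$$

*Proof.* Start with $T=\emptyset$. While some heavy $j\in S$ has $f(T\cup\{j^-\})>f(T)$, add $j$ to $T$.

Consider one such step. Let $z$ and $z'$ be minimisers for $T$ and $T\cup\{j\}$, and put $y=z'-z$. Heaviness implies $g_j>0$. Since $z_j<g_j/(1+\varepsilon)$ and $z'_j\ge g_j$, we have $y_j\ge\varepsilon g_j/2$. So $2y/\varepsilon$ clears $j$, and
$$\varepsilon\Lambda\le f(\{j\})\le E(2y/\varepsilon)\le\|y\|_w^2/(2\varepsilon^2).$$
The point $z$ minimises $E$ over a convex set containing $z'$. Therefore
$$E(z')-E(z)\ge\tfrac c2\|y\|_w^2\ge c\varepsilon^3\Lambda.$$
Because $f(T)\le\Lambda$ throughout, there are at most $1/(c\varepsilon^3)$ steps. At the end, every heavy member of $S$ has zero marginal and lies in $\mathrm{cl}(T)$.

By submodularity, adding to $S$ all the constraints $j^-$ with $j\in\mathrm{cl}(T)$ raises $f$ by at most $2K\xi$. The resulting minimiser is nonnegative, so multiplying it by $1+\varepsilon$ clears $S\cup\mathrm{cl}(T)$. Finally, for $|x|\le R$,
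$$\varphi_e((1+\varepsilon)x)-\varphi_e(x)\le3\varepsilon x^2/8\le(\varepsilon/c)\,\varphi_e(x).\qquad∎$$

**Lemma B.3 (One heavy attribute is not enough).** *Let $m\notin F$, and suppose every exit $X_{ij}$ with distinct $i,j\in F$ has price greater than $2d\varepsilon\Lambda$. Let $B$ be the set of members of $F$ that are heavy on at most one attribute. Then there are sets $(B_a)$ covering $B$ with $\sum_af_a(B_a)\le2d^2\varepsilon\Lambda$.*

*Proof.* Fix an attribute $b$, and let $B^b$ contain the members of $F$ that are light on all other attributes. If it is nonempty, choose $i\in B^b$ with the smallest $\theta_{ib}$.

Form $\lambda$ by clearing $i$ optimally on every attribute $a\ne b$, leaving attribute $b$ unchanged. Its cost is at most $2d\varepsilon\Lambda$, so it lies in no exit.

Every other $j\in B^b$ has $\lambda_{jb}\ge\lambda_{ib}$. Since $\lambda\notin X_{ij}$, there is $a\ne b$ with $\lambda_{ja}<\lambda_{ia}\le\lambda_{ma}$. Thus $\lambda$ clears every member of $B^b$ on some attribute. Take the union over $b$ and use subadditivity. ∎

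### B.3 Proof of Proposition 3.2

The oracle builds a polynomial list of witnesses and returns the cheapest.

The list contains a near-minimiser of each exit. This is computable because the price of $X_{ij}$ is $\sum_af_a(\{i\})$, with $j$ in the role of $m$. For each entry, the list also contains the witness given by Lemma B.1 with full lists and empty $P_a$.

These candidates achieve cost $(d/2)\Phi+O(\xi)$, which settles membership. They also settle the frontier claim if $\Phi\le\xi$ or if an exit attains $\Phi$.

For the remaining case, enumerate all $m\notin F$, all $\Lambda\in\{\xi,2\xi,4\xi,\dots\}$ up to $R^2$, and all tuples $(T_a)$ of subsets of $F$ of size at most $1/(c\varepsilon^3)$. For each choice:

1. Cover $B$ by Lemma B.1, with full lists and empty $P_a$.
2. Put $P_a=\mathrm{cl}_a(T_a)$ and $D'=F\setminus(B\cup\bigcup_aP_a)$. Give each $j\in D'$ the list of its light attributes, which has size at most $d-2$. Skip this choice if a list is empty. Otherwise apply Lemma B.1 to $D'$ with these lists and these $P_a$.
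3. On each attribute, take the union of $P_a$ and the sets from steps 1 and 2. These unions cover $F$, so they yield a witness.

Suppose the entry of $m$ attains $\Phi>\xi$, with optimal partition $(S_a)$. Consider the scale with $\Phi\le\Lambda<2\Phi$ and the sets $T_a$ supplied by Lemma B.2.

Every exit has price at least $\Phi>2d\varepsilon\Lambda$. By Lemma B.3, step 1 costs at most $d^3\varepsilon\Lambda+\xi$.

A model in $S_a\cap D'$ is light on $a$, since otherwise it would lie in $P_a$. So $(S_a\cap D')$ respects the lists, and step 2 costs at most
$$\kappa^\star(1+\varepsilon/c)(\Phi+2dK\xi)+\xi.$$
By subadditivity, the witness costs at most $(\kappa^\star+O(\varepsilon))\Phi+O(K\xi)$. Rescale $\varepsilon$ and $\xi$. ∎

## C Correctness and Sample Complexity

We prove Theorem 3.3 in four steps. Real quantities are computed to polynomially many bits, and the tolerances absorb the rounding.

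We use the standard guarantee for exponential weights. With $n$ actions and bounded gains, after $O(\xi^{-2}\ln n)$ rounds its average gain is within $\xi$ of that of the best fixed action.

**Step 1: the design.** Run exponential weights on $\mathcal E$. Against the current allocation $w^{(k)}$, obtain a witness $\lambda^{(k)}$ from Proposition 3.2 at $\vartheta$, with accuracy $\xi/2$. Give action $e$ the gain $\mathrm{kl}(p_e(\vartheta),p_e(\lambda^{(k)}))\in[0,R^2/8]$.

Continue until the average regret is at most $\xi/2$. Let $\bar G$ be the average gain and $w$ the average allocation. An optimal allocation gains at least $\Gamma(\vartheta)$ in every round, and $\Phi(\cdot\,;\vartheta)$ is concave. Hence
$$\Gamma(\vartheta)-\xi/2\le\bar G\le\rho\,\Phi(w;\vartheta)+\xi/2.$$
Then $v=(\bar G-\xi/2)/\rho$ satisfies (3).

The computation in phase $s$ is polynomial in $K$, $L$ and $1/\alpha_s$. The phase begins with at least $\alpha_s^{-3}$ votes, so the algorithm is efficient.

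**Step 2: perturbation.** We have the identity
$$\mathrm{kl}(q,p')=\mathrm{kl}(p,p')+\mathrm{kl}(q,p)+(q-p)(\mathrm{logit}\,p-\mathrm{logit}\,p').$$
For $p\in[\sigma(-R),\sigma(R)]$, convexity of $\mathrm{kl}(p,\sigma(\cdot))$ gives $|\mathrm{logit}\,p-\mathrm{logit}\,p'|\le C(1+\mathrm{kl}(p,p'))$, where $C$ depends only on $R$. Thus $|q-p|\le\alpha$ implies
$$\mathrm{kl}(q,p')\ge(1-C\alpha)\,\mathrm{kl}(p,p')-C\alpha\qquad\text{for all }p'\in(0,1). \tag{5}$$
Consequently, if $\theta,\vartheta\in\Theta_R$ have all vote probabilities within a small $\alpha$ of each other, then
$$\Gamma(\vartheta)\ge\Gamma(\theta)-O(\alpha). \tag{6}$$
When their answers agree, they have the same alternatives and (5) applies. When their answers differ, $\vartheta\in\mathrm{Alt}(\theta)$, so $\Gamma(\theta)=O(\alpha)$.

**Step 3: correctness.** Let the truth be any $\lambda\in\mathbb R^{K\times d}$. Condition on reaching line 3 of phase $s$ with $\mathrm{ans}(\vartheta)\ne\mathrm{ans}(\lambda)$. Put
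$$I_e=\min\{\mathrm{kl}(q,p_e(\lambda)):|q-p_e(\vartheta)|\le4\alpha_s\}.$$
By independence and Chernoff's bound, the phase returns an answer with probability at most $\exp(-t_s\sum_ew_eI_e)$. By (3) and (5),
$$\sum_ew_eI_e\ge(1-4C\alpha_s)v-4C\alpha_s\ge v/(1+\varepsilon).$$
The last inequality holds because $v\ge\sqrt{\alpha_s}$ and $\alpha_0$ is small. The total error probability is at most $\sum_{s\ge1}e^{-L-s}<\delta$.

**Step 4: the number of votes.** Let the truth be $\theta\in\Theta_R$ with $\Gamma=\Gamma(\theta)>0$. Call a phase *good* if all frequencies observed in it are within $\alpha_s$ of their means. Given the past, Hoeffding's inequality bounds the probability of a bad phase by $4|\mathcal E|e^{-2/\alpha_s}\le\alpha_s^5$.

In a good phase, line 1 finds $\vartheta$ with vote probabilities within $3\alpha_s$ of the truth. By (3) and (6), $v\ge\Gamma/\rho-O(\alpha_s)$. If the phase reaches line 3, it stops. In that case $v\ge\sqrt{\alpha_s}$, so $\Gamma/\rho\le(1+\varepsilon)v$ and
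$$t_s\le(1+\varepsilon)^2\rho\,T^\star(L+s). \tag{7}$$

Every good phase from some $s_0$ onwards reaches line 3, where $1/\alpha_{s_0}=O(|\mathcal E|+(T^\star)^2)$. For $s\ge s_0$, phase $s+1$ is therefore reached with probability at most $\alpha_s^5$.

Phase $s$ uses at most $|\mathcal E|(2n_s+1)=O(\alpha_s^{-4})$ votes in addition to $t_s$. The expected total of these votes and the expected index of the last phase are both polynomial in $K+T^\star$.

At most one good phase contributes a term $t_s$, and (7) bounds it. The expected contribution of bad phases is at most $\sum_s2\alpha_s^{9/2}(L+s)$. This is at most $\varepsilon T^\star L+O(1)$, since $T^\star\ge8/R^2$ and $\alpha_0$ is small. Altogether,
$$\mathbb E_\theta\tau\le\big((1+\varepsilon)^2(\kappa^\star+\varepsilon)+\varepsilon\big)T^\star L+(K+T^\star)^{O(1)}.\qquad∎$$

## D The Lower Bound

A *$(d,r)$-hypergraph* has a given partition of its vertices into $d$ parts. Each edge is nonempty and has at most $r$ vertices, all from different parts. A *cover* is a vertex set meeting every edge, and $\mathrm{opt}$ is the least size of a cover.

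The proof has four steps. We show that covers are hard to approximate within $\kappa(d,r)$, encode a hypergraph as a leaderboard, certify that leaderboard cheaply using $\mathrm{opt}$, and then recover $\mathrm{opt}$ from any algorithm that is nearly as cheap.

### D.1 Step 1: covers are hard to approximate

We use two published results.

**Unique Games (Khot and Regev, 2008).** The conjecture implies that for every $\zeta>0$ there is a $Q$ for which the following problem is NP-hard. The input is a bipartite multigraph on $\mathcal X\cup\mathcal Y$, regular on the $\mathcal X$ side, with a permutation $\pi_{xy}$ of $[Q]$ on each edge. A labelling $l$ satisfies an edge if $l(x)=\pi_{xy}(l(y))$. One must distinguish:

- **YES:** some labelling satisfies all edges incident to a set $\mathcal X_0\subseteq\mathcal X$ with $|\mathcal X_0|\ge(1-\zeta)|\mathcal X|$.
- **NO:** no labelling satisfies more than a $\zeta$ fraction of the edges.

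**Correlated spaces (Mossel, 2010, Theorem 1.14 in its low-degree form, with Lemma 2.9).** Let $\Omega$ be finite. Let $\nu$ be a law on $\Omega^p$ with uniform marginals, whose support is connected under changes of one coordinate. For every $\mu>0$ there are $\iota>0$ and $k_0$, independent of $Q$, with the following property. If $\phi:\Omega^Q\to[0,1]$ satisfies
$$\mathbb E\phi\ge\mu\qquad\text{and}\qquad\mathbb E_{\nu^{\otimes Q}}\prod_{i=1}^p\phi(\omega_i)=0,$$
then some coordinate has low-degree influence $\mathrm{Inf}^{\le k_0}(\phi)\ge\iota$. These influences are convex in $\phi$, are each at most $1$, and sum to at most $k_0$.

The reduction below follows the method of Kumar et al. (2011). The case $r=d$ is due to Guruswami et al. (2015).

**Lemma D.1.** *Under the Unique Games Conjecture, estimating $\mathrm{opt}$ on $(d,r)$-hypergraphs within any fixed factor in $[1,\kappa(d,r))$ is NP-hard.*

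*Proof.* **A template.** Fix a large integer $k$ and consider a finite zero-sum game. The minimiser picks $t\in\{0,\dots,k-1\}^d$ whose $r$ largest entries sum to less than $k$. The maximiser picks $(a,j)\in[d]\times[k]$ and receives $(k/j)\mathbf 1\{t_a<j\}$. Let $\rho_k\ge1$ be the value.

The minimiser's optimal strategy has $\mathbb P(t_a<j)\le\rho_kj/k$ for all $a,j$. So $\rho_k(t_a+1)/k$ is stochastically at least uniform on $[0,1]$. Couple a uniform variable below each of these $d$ variables. This gives
$$\kappa(d,r)\le\rho_k(1+r/k). \tag{8}$$

Let $(\mu_{aj})$ be a rational optimal strategy of the maximiser. Choose $N\ge1$ so that every $N\mu_{aj}k/j$ is an integer. The template has that many vertices of *level* $j$ in part $a$. Call its vertex set $\mathcal U$ and its levels $j_u$, so that $\sum_uj_u/k=N$. Its edges are the sets of at most $r$ vertices from different parts whose levels sum to at least $k$.

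Given a cover of the template, let $t_a$ be the highest level of a vertex outside it in part $a$, or $0$ if there is none. This is a legal move for the minimiser. Hence every cover has at least $\rho_kN$ vertices.

**The reduction.** Fix a large integer $q$. Put $\Omega=\mathbb Z_{kq}$ and $I_u=\{0,1,\dots,qj_u\}$, reduced modulo $kq$. The new hypergraph has vertices $(u,x,\omega)\in\mathcal U\times\mathcal X\times\Omega^Q$, each placed in the part of $u$.

For a template edge $\{u_1,\dots,u_p\}$ and Unique Games edges $x_1y,\dots,x_py$, the set $\{(u_i,x_i,\omega_i)\}_{i\le p}$ is an edge whenever
$$\forall l\in[Q]\ \exists i:\quad\omega_i(\pi_{x_iy}(l))\in I_{u_i}.$$
We divide all cover sizes by $|\mathcal X||\Omega|^Q$.

**YES case.** The vertices with $x\notin\mathcal X_0$ or $\omega(l(x))\in I_u$ form a cover. Its size is at most $(1+1/q)N+\zeta|\mathcal U|$.

**NO case.** Suppose a cover has size at most $(1-1/q)\rho_kN$. For at least a $1/q$ fraction of the pairs $(x,\omega)$, its slice in $\mathcal U$ has fewer than $\rho_kN$ vertices and so misses a template edge. Therefore the slices over a set $A$ of density at least $\mu=2^{-|\mathcal U|}/q$ all miss the same edge $\{u_1,\dots,u_p\}$.

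Put $o_i=q\sum_{i'<i}j_{u_{i'}}$. Let $\nu$ be the law of $(s-o_i+b_i)_{i\le p}$, where $s$ is uniform on $\Omega$ and the $b_i$ are independent fair bits. This law has three properties:

- Its marginals are uniform.
- Its support is connected, because flipping the bits one at a time leads from $(s,\mathbf 0)$ to $(s,\mathbf 1)$, which gives the same point as $(s+1,\mathbf 0)$.
- Some coordinate $i$ always lies in $I_{u_i}$, because the intervals $[o_i,o_i+qj_{u_i})$ cover $[0,kq)$.

Define $\phi_x(\omega)=\mathbf 1_A(x,\omega)$ and $\phi_y(\omega)=\mathbb E_{x\sim y}\,\phi_x(\omega\circ\pi_{xy}^{-1})$. Then $\mathbb E_{\nu^{\otimes Q}}\prod_i\phi_y(\omega_i)=0$, since a positive term would give an uncovered edge.

Weighting by degree, at least a $\mu/2$ fraction of the $y$ have $\mathbb E\phi_y\ge\mu/2$. Label each such $y$ by a coordinate $l(y)$ with low-degree influence at least $\iota$. By convexity, for at least an $\iota/2$ fraction of its edges $xy$, the coordinate $\pi_{xy}(l(y))$ has low-degree influence at least $\iota/2$ on $\phi_x$.

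Each $x$ has at most $2k_0/\iota$ such coordinates. Choosing one at random satisfies, in expectation, at least a $\mu\iota^2/(8k_0)$ fraction of the edges. For small $\zeta$, this contradicts the NO case.

By (8), taking $k$ and $q$ large and then $\zeta$ small makes the ratio between the two cases exceed any given number below $\kappa(d,r)$. ∎

### D.2 Step 2: from a hypergraph to a leaderboard

Take a $(d,r^\star)$-hypergraph with $n$ vertices, parts $V_1,\dots,V_d$, and nonempty edge set $H$. Fix a small $\varepsilon>0$, and choose an integer length $\ell_v\ge|H|/\varepsilon^2$ for each vertex. From here on, constants in $O(\cdot)$ do not depend on $\varepsilon$.

The models are:

- a designated model $m$;
- one *guard* for each attribute;
- one *edge model* for each $h\in H$;
- for each vertex $v$, a *leg* of $\ell_v$ models, the last of which is the *hub* of $v$.

Let $K$ be their number. Put $\gamma=K^{-5}$ and $\beta=1/(4|H|+4d)$. The table gives the scores on attribute $a$ and the graph $G_a$, a tree rooted at $m$.

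| model | score on $a$ | parent in $G_a$ |
|---|---|---|
| $m$ | $0$ | none |
| $i$th model of the leg of $v\in V_a$ | $i\gamma/\ell_v$ | previous model of the leg, or $m$ if $i=1$ |
| model of any other leg | $-1/2$ | $m$ |
| edge model containing $v\in V_a$ | $\gamma$ | hub of $v$ |
| edge model $h$ missing $V_a$ | $b_{ha}$ | $m$ |
| guard of $a$ | $1/2$ | $m$ |
| any other guard | $-1/4$ | $m$ |

For membership, take $b_{ha}=1/4$.

For the frontier, $\kappa^\star>1$ forces $d\ge4$, and every edge misses at least two parts. Choose distinct vectors $b_h$ whose entries sum to $1/4$, are positive multiples of $\beta$ on the missed parts, and vanish elsewhere. This is possible because each edge has at least $|H|$ such vectors. For any $h\ne h'$, equal sums force $b_{ha}\ge b_{h'a}+\beta$ for some $a$.

These scores $\theta$ lie in $\Theta_1$, and every edge model dominates $m$. We need two facts.

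**(I) Every cover gives an alternative.** Let $C$ be a cover. For each $v\in C$, on the attribute of $v$, lower the leg of $v$ and all edge models containing $v$ to score $0$. Call the result $\lambda^C$.

Now $m$ is undominated, so the answer has changed. Only votes along the legs of $C$ change their law. A vote on leg $v$ has divergence at most $\gamma^2/(8\ell_v^2)$.

**(II) Nearby alternatives must lower every edge model.** Suppose $\lambda_{m\cdot}=0$, $\|\lambda-\theta\|_\infty\le\beta/4$, and $\mathrm{ans}(\lambda)\ne\mathrm{ans}(\theta)$. Then each $h$ has $\lambda_{ha}\le0$ for some $a$ with $h\cap V_a\ne\emptyset$.

To see this, note first that $m\in F(\lambda)$. For membership this is immediate. For the frontier, $\gamma\le\beta/4$ ensures that no other model changes status:

- Each guard is highest on its own attribute, and it dominates the legs of that part.
- An edge model $h$ beats another edge model $h'$ wherever $b_{ha}\ge b_{h'a}+\beta$.
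- An edge model beats $m$ and all leg models on any attribute it misses. It beats each guard on any attribute other than the guard's own.

So each $h$ has $\lambda_{ha}\le0$ for some $a$. This cannot be an attribute that $h$ misses, because there $\theta_{ha}\ge\beta$.

### D.3 Step 3: a cheap certificate that uses opt

Put $M=8\gamma^{-2}\sum_v\ell_v^2$.

**Lemma D.2.** *For every $\delta$, there is a $\delta$-correct algorithm with $\mathbb E_\theta\tau\le(1+O(\varepsilon))ML/\mathrm{opt}$. Consequently, $T^\star(\theta)\le(1+O(\varepsilon))M/\mathrm{opt}$.*

*Proof.* **A one-sided test.** The test is specified by $\ell$ oriented comparisons, a margin $\Delta\le1$ and a level $s$. Each round casts one vote on each comparison. If $W$ is the number of wins, it adds
$$Z=(4\Delta/\ell)\,(W-\mathbb E_\theta W+\Delta/2)$$
to a running sum. The test passes when the sum reaches $s$.

Say that $\lambda$ *violates* the test if $\mathbb E_\lambda W\le\mathbb E_\theta W-\Delta$. Hoeffding's lemma then gives $\mathbb E_\lambda e^Z\le1$. By Ville's inequality, the test passes with probability at most $e^{-s}$.

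Under $\theta$, the increment has mean $2\Delta^2/\ell$ and size at most $6\Delta$. By Wald's identity, the expected number of votes is at most
$$(s+6\Delta)\,\ell^2/(2\Delta^2). \tag{9}$$

**The algorithm.** Run the following tests in turn on fresh votes, and return $\mathrm{ans}(\theta)$ if all pass.

1. Each tree link, in both orientations, with margin $\gamma^{2/3}$ and level $L$.
2. Each edge model against each of its hubs, with margin $\varepsilon\gamma/5$ and level $L$.
3. For each $v$, the $\ell_v$ links of its leg together, counting wins of child over parent, with margin $(1-2\varepsilon)\gamma/4$ and level $L/\mathrm{opt}$.

**Correctness.** Let $\lambda$ have a different answer, and shift it so that $\lambda_{m\cdot}=0$. If it violates a test of type 1 or 2, the algorithm stops with probability at most $\delta$.

Otherwise, the score difference on each link is within $6\gamma^{2/3}$ of its value under $\theta$. Summing along the trees gives $\|\lambda-\theta\|_\infty\le6K\gamma^{2/3}\le\beta/4$, since $K\ge\varepsilon^{-2}$ is large. Moreover, each edge model is at most $\varepsilon\gamma$ below each of its hubs.

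By (II), the vertices whose hubs have score at most $\varepsilon\gamma$ on their own attribute form a cover. For each such vertex, the expansion $\sigma(x)=\frac12+\frac x4+O(|x|^3)$ gives
$$\mathbb E_\theta W-\mathbb E_\lambda W\ge(1-\varepsilon)\gamma/4-O(K\gamma^2)\ge(1-2\varepsilon)\gamma/4.$$
So $\lambda$ violates at least $\mathrm{opt}$ independent tests of type 3. They all pass with probability at most $e^{-L}=\delta$.

**Cost.** By (9), tests of type 3 cost at most $(1+O(\varepsilon))ML/\mathrm{opt}$. Types 1 and 2 cost $O(KL\gamma^{-4/3})$ and $O(|H|L\varepsilon^{-2}\gamma^{-2})$. Both are $O(\varepsilon)ML/\mathrm{opt}$, because $M/\mathrm{opt}\ge8|H|^2\varepsilon^{-4}\gamma^{-2}$.

The bound on $T^\star$ follows from (1) by letting $\delta\to0$. ∎

The algorithm $\mathcal B$ of Theorem 4.1(b) checks whether its graphs and published scores have the form of Step 2. If they do, it computes $\mathrm{opt}$ by exhaustive search and runs these tests. Otherwise it runs Algorithm 1.

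**Remark D.3 (Termination).** These tests may run forever if the published scores are false, which $\delta$-correctness permits. To stop at every point of $\Theta_R$ with $\Gamma>0$, interleave Algorithm 1, giving it an $\varepsilon$ fraction of the votes and of the error probability. The cost grows by a factor $1+O(\varepsilon)$.

### D.4 Step 4: recovering opt from the vote counts

*Proof of Theorem 4.1.* Suppose an efficient algorithm contradicts (a) with overhead $\rho<\kappa^\star$, or contradicts (b) with ratio $\rho$. We choose $\varepsilon$, which also fixes $\mathcal B$, sufficiently small in terms of $d$, $\rho$ and, in case (b), $\delta$.

In case (a), run the algorithm with $L=\lceil n(K+2M)^C/\varepsilon\rceil$. This is polynomial in $K$ and makes the remainder in Definition 2.1 at most $\varepsilon ML/\mathrm{opt}$. In case (b), use the given $\delta$ and publish $\theta$. In both cases, Lemma D.2 shows that on every instance of Step 2,
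$$\mathbb E_\theta\tau\le(1+O(\varepsilon))\,\rho ML/\mathrm{opt}. \tag{10}$$
Put $J=\mathrm{kl}(1-\delta-\varepsilon,\delta)$. In both cases there is a constant $\rho_0<\kappa^\star$, independent of $\varepsilon$, such that $\rho L/J\le\rho_0$ for all small $\varepsilon$.

**One instance.** Truncate the run after $\lceil2\rho ML/\varepsilon\rceil$ votes. By (10) and Markov's inequality, the truncated run returns $\mathrm{ans}(\theta)$ with probability at least $1-\delta-\varepsilon$ under $\theta$. Under any $\lambda^C$, it does so with probability at most $\delta$.

Let $\bar N_v$ be its expected number of votes on leg $v$ under $\theta$. The expected accumulated divergence is at least the binary divergence between the two probabilities of any event observed by the run (Kaufmann et al., 2016, Lemma 1). With (I), this gives
$$\sum_{v\in C}\bar N_v\,\gamma^2/(8\ell_v^2)\ge J\qquad\text{for every cover }C.$$
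Define $y_v=\min\{1,\bar N_v\gamma^2/(8\ell_v^2J)\}$. Together with (10), we obtain
$$\sum_{v\in C}y_v\ge1\ \text{ for every cover }C,\qquad \frac{\sum_v\ell_v^2y_v}{\sum_v\ell_v^2}\le\frac{\rho_0+O(\varepsilon)}{\mathrm{opt}}. \tag{11}$$
A truncated run can be simulated in polynomial time, and its counts are polynomially bounded. So polynomially many runs estimate every $y_v$ within $\varepsilon/n$, with exponentially small failure probability.

**Varying the lengths.** The last step is a multiplicative-weights form of the decomposition idea of Carr and Vempala (2002). Given a probability vector $x$ on the vertices, choose
$$\ell_v=\big\lceil n|H|\varepsilon^{-3}\sqrt{x_v+\varepsilon/n}\,\big\rceil.$$
These lengths are polynomially bounded and at least $|H|/\varepsilon^2$. They satisfy $x_v\le(1+O(\varepsilon))\,\ell_v^2/\sum_u\ell_u^2$. Hence (11) gives $\sum_vx_vy_v\le(\rho_0+O(\varepsilon))/\mathrm{opt}$.

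Run exponential weights on the vertices. In each round, build the instance for the current $x$ and use the estimated $y$ as the gain vector. After polynomially many rounds, the average regret is at most $\varepsilon/n$. Let $Y$ be the largest coordinate of the average gain vector.

The regret bound controls $Y$ from above. The first inequality in (11), applied to a smallest cover, controls it from below. Since $\mathrm{opt}\le n$, with high probability
$$\frac{1-\varepsilon}{\mathrm{opt}}\le Y\le\frac{\rho_0+O(\varepsilon)}{\mathrm{opt}}.$$
For small $\varepsilon$, this estimates $\mathrm{opt}$ in randomised polynomial time within a factor strictly below $\kappa(d,r^\star)$. By Lemma D.1, $\mathrm{NP}\subseteq\mathrm{BPP}$, contrary to assumption. ∎
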